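# Sharp concentration bounds for temporal difference learning with linear function approximation: The case of ill-conditioned features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study TD(0) with $d$ linear features and discount factor $\beta$, run on transitions drawn uniformly from a dataset or i.i.d. from a stationary distribution. For the plain algorithm, with a constant step size, iterate averaging and no projection, we show that the squared error of the value function after $n$ steps is, with probability $1-\delta$, at most a constant times
$$\frac{\sigma^2\,(d+\log(1/\delta))}{(1-\beta)^2\,n}$$
plus an $O(1/n)$ initial error. Here $\sigma$ bounds the temporal differences at the solution. The bound holds for every $n$, and neither the bound nor the step size involves an eigenvalue of the feature covariance. An eigenvalue-free $O(1/n)$ rate for TD(0) was previously known only in expectation. We show that the displayed term is minimax optimal and that our range of step sizes is the largest possible up to constants. We also sharpen the last-iterate bound of Prashanth, Korda and Munos, and prove a performance bound for data from a single trajectory that involves no eigenvalue and no mixing time.

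## 1 Introduction

Evaluating a policy with $d$ linear features amounts to solving a $d\times d$ linear system $A\theta=b$ built from observed transitions. The least squares temporal difference (LSTD) method computes its solution $\hat\theta$ directly, at a cost of order $d^2$ per transition. Prashanth, Korda and Munos [1] proposed instead to draw transitions uniformly from the dataset and apply the $O(d)$ update of TD(0) to each. They called this algorithm batchTD.

Let $\mu$ be the smallest eigenvalue of the symmetric part of $A$. The main result of [1] (Theorem 2 there) bounds the distance from the $n$-th iterate to $\hat\theta$, with probability $1-\delta$, by an initial error plus a term of order
$$\frac{(R_{\max}+H)\sqrt{\log(1/\delta)}}{\mu\sqrt n}. \tag{1}$$
Here $R_{\max}$ bounds the rewards, the iterates are projected onto a ball of radius $H>|b|/\mu$, and the step sizes depend on $\mu$.

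With normalized features $\mu$ is at most $2/d$, and with correlated features it can be arbitrarily small. Later work removed the projection and the need to know $\mu$. However, the high-probability bounds with a $1/n$ rate for the squared error still deteriorate as $\mu\to0$ [3, 4, 5, 6]. Kobeissi and Berthier [2] recently eliminated the eigenvalue from the bound in expectation. We eliminate it from the concentration bound and obtain the optimal dependence on the confidence level.

Our contributions are as follows. First, we prove the bound stated in the abstract, in which dimension and confidence enter through their *sum*. It follows from a more general bound in terms of an effective dimension and the actual noise covariance. Second, in the setting of (1), we remove the projection and, for on-policy data, replace one factor $\mu^{-1/2}$ by a quantity free of eigenvalues. Third, we give matching lower bounds. In particular, step sizes above a constant multiple of $1-\beta$ can make the mean squared error exponential in $d$. Fourth, we bound the distance to the true value function when the dataset is one sample path of an arbitrary Markov chain.

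Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 states the results, Section 5 compares them with the best existing bounds, and Section 6 proves them. Section 7 treats least squares regression, and Section 8 concludes.

## 2 Literature review

### 2.1 Previous work related to TD and LSTD

Pathwise LSTD and its finite-sample analysis are due to Lazaric, Ghavamzadeh and Munos [10]. For TD(0), Bhandari, Russo and Singal [7] proved two bounds on the mean squared error: an eigenvalue-free one of order $n^{-1/2}$, and an eigenvalue-dependent one of order $n^{-1}$. Constant step sizes with averaging were analyzed in expectation in [8, 2], and in high probability in [9, 6, 5, 3]. The norm defined by the symmetric part of $A$, in which we measure errors, is used in [16, 4].

Unprojected stochastic approximation with multiplicative noise can have heavy tails [11, 12]. Sub-Gaussian bounds are therefore usually proved for step sizes that depend on $\delta$ [3, 13], as ours do.

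### 2.2 Previous work related to SGD

The model for an eigenvalue-free fast rate is the theorem of Bach and Moulines [14] on averaged stochastic gradient descent (SGD) for least squares. Like them, and following [15], we compare the random recursion with its mean recursion. Their proof expands the error in powers of the step size, whereas ours bounds all linear functions of the trajectory at once through a self-bounding inequality. The Gaussian shift in Lemma 3 is adapted from the PAC-Bayesian method of Catoni and Giulini [17].

## 3 TD with uniform sampling on batch data

### 3.1 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|w|_M^2=w^\top Mw$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For a matrix $Q\succeq0$, let
$$[Q]_p=\operatorname{tr}Q+p\|Q\|.$$
The letter $C$ denotes absolute constants that may change from line to line.

Fix $\beta\in[0,1)$. The dataset consists of triples $(\phi_i,r_i,\phi_i')$, $i=1,\dots,T$, where $\phi_i,\phi_i'\in\mathbb R^d$ are the features of a state and its successor, and $r_i$ is the reward. Put $\psi_i=\phi_i-\beta\phi_i'$, and let $\bar{\mathbb E}$ denote the average over the dataset. Define
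$$A=\bar{\mathbb E}[\phi\psi^\top],\qquad b=\bar{\mathbb E}[r\phi],\qquad \Sigma=\bar{\mathbb E}[\phi\phi^\top],\qquad S=\tfrac12(A+A^\top),\qquad \mu=\lambda_{\min}(S).$$
An LSTD solution is a vector $\hat\theta$ with $A\hat\theta=b$. The quantity $|\theta-\hat\theta|_\Sigma^2$ is the mean squared difference between the value functions given by $\theta$ and $\hat\theta$. A dataset is *pathwise* if $\phi_i'=\phi_{i+1}$ for $i<T$ and $\phi_T'=0$.

### 3.2 Update rule

Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,T\}$. Starting from a fixed $\theta_0$, the algorithm computes
$$\theta_k=\theta_{k-1}+\gamma_k\,(r_{i_k}-\psi_{i_k}^\top\theta_{k-1})\,\phi_{i_k}. \tag{2}$$
The averaged iterates are
$$\bar\theta_{n_0,n}=\frac1n\sum_{k=n_0}^{n_0+n-1}\theta_k,\qquad \bar\theta_n=\bar\theta_{0,n}.$$

## 4 Main results

**Map of the results.** Theorem 1 is the eigenvalue-free concentration bound, and Theorem 2 is its general form. Theorem 3 concerns the last iterate. Theorem 4 gives lower bounds, and Theorem 5 bounds the distance to the true value function.

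### 4.1 Assumptions

**(A1)** $|\phi_i|\le1$ and $|\phi_i'|\le1$ for all $i$.

**(A2)** There are $\kappa,\nu\ge1$ such that $\Sigma\preceq\kappa S$ and $\bar{\mathbb E}[\psi\psi^\top]\preceq\nu S$.

Assumption (A1) is a normalization. The hypothesis $\mu>0$ of [1] implies (A2) with $\kappa=2/\mu$ and $\nu=4/\mu$. Better constants are available under the following on-policy condition, which every pathwise dataset satisfies.

**(A2′)** $\Sigma':=\bar{\mathbb E}[\phi'\phi'^\top]\preceq\Sigma$.

Under (A2′), the Cauchy–Schwarz inequality gives $S\succeq(1-\beta)\Sigma$. Moreover, $\bar{\mathbb E}[\psi\psi^\top]=2S-\Sigma+\beta^2\Sigma'\preceq2S$. Hence
$$\text{(A2′) implies (A2) with }\kappa=\frac1{1-\beta}\text{ and }\nu=2. \tag{3}$$

Below, $c_*\in(0,1/16]$ is an absolute constant, fixed in Section 6.2.

### 4.2 Non-asymptotic bounds

**Theorem 1 (Eigenvalue-free error bound).** *Assume (A1) and (A2′). Let $A\hat\theta=b$ and $\sigma=\max_i|r_i-\psi_i^\top\hat\theta|$. Fix $\delta\in(0,1)$, put $p=4+\log(1/\delta)$, and use a constant step size*
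$$0<\gamma\le\frac{c_*}{3}\min\Big\{1-\beta,\ \frac1p\Big\}. \tag{4}$$
*Then for every $n\ge1$, with probability at least $1-\delta$,*
$$(1-\beta)|\bar\theta_n-\hat\theta|_\Sigma^2\le|\bar\theta_n-\hat\theta|_S^2\le C\Bigg[\underbrace{\frac{|\theta_0-\hat\theta|^2}{\gamma n}}_{\text{initial error}}+\underbrace{\frac{\sigma^2\,(d+\log(1/\delta))}{(1-\beta)\,n}}_{\text{sampling error}}\Bigg]. \tag{5}$$
*The bound also holds in expectation, without the term $\log(1/\delta)$.*

*Proof.* See Section 6.3.

The general bound compares the iterates with an arbitrary reference point $\theta^\circ\in\mathbb R^d$. Define
$$\xi_i=r_i-\psi_i^\top\theta^\circ,\qquad \sigma=\max_i|\xi_i|,\qquad h=\bar{\mathbb E}[\xi\phi]=b-A\theta^\circ,\qquad \Gamma=\bar{\mathbb E}[\xi^2\phi\phi^\top].$$
Write $S_\lambda=S+\lambda I$. For $\lambda>0$, let $\Gamma_\lambda=S_\lambda^{-1/2}\Gamma S_\lambda^{-1/2}$ and $d_\lambda=\operatorname{tr}(S_\lambda^{-1}\Sigma)$. Under (A1) and (A2),
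$$d_\lambda\le\min\Big\{\kappa d,\ \frac1{\mu+\lambda}\Big\},\qquad [\Gamma_\lambda]_p\le\sigma^2(d_\lambda+\kappa p). \tag{6}$$

**Theorem 2 (Instance-dependent error bound).** *Assume (A1) and (A2). Let $p\ge4$, and use a constant step size $\gamma$ with $\epsilon:=\gamma(\kappa+\nu p)\le c_*$. For $n\ge1$ put $\lambda=1/(\gamma n)$. Then for all $0\le n_0\le n$ and all $\theta^\circ$,*
$$\big\|S^{1/2}(\bar\theta_{n_0,n}-\theta^\circ)\big\|_p^2\le C\left[e^{-\gamma\mu n_0}\frac{|\theta_0-\theta^\circ|^2}{\gamma n}+|h|_{S_\lambda^{-1}}^2+\frac{[\Gamma_\lambda]_p}{n}+\epsilon\,\frac{\sigma^2(d_\lambda+\kappa p)}{n}\right].$$

*Proof.* See Section 6.3.

**Theorem 3 (Error bound for the last iterate).** *Assume (A1), (A2) and $\mu>0$, and take $\theta^\circ=\hat\theta$. Let $p\ge4$ and $\gamma_k=\gamma c/(c+k)$, where $\gamma(\kappa+\nu p)\le c_*$ and $\gamma c\mu\ge1$. Then for every $n\ge1$,*
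$$\|\theta_n-\hat\theta\|_p\le\Big(\frac{c+1}{c+n+1}\Big)^{\gamma c\mu/2}|\theta_0-\hat\theta|+C\sigma\sqrt{\gamma_n\big(\min\{\kappa d,1/\mu\}+\kappa p\big)}.$$

*Proof.* See Section 6.4.

Since $\mathbb P(|Z|>e\|Z\|_p)\le e^{-p}$, taking $p=4+\log(1/\delta)$ turns Theorems 2 and 3 into bounds that hold with probability $1-\delta$.

**Remark 1 (Role of the eigenvalues).** Theorem 2 does not need $\mu>0$, but benefits from it. With $n_0=n$ the initial error decays exponentially, and by (6) the sampling error has a bound free of $d$. The reference point is useful when $\hat\theta$ is very large or does not exist.

**Remark 2 (TD with i.i.d. samples).** The proofs of Theorems 1–3 are unchanged if $\bar{\mathbb E}$ is the expectation under any distribution of bounded triples $(\phi,r,\phi')$. If the state is drawn from the stationary distribution of the policy, then $\Sigma'=\Sigma$ and $\hat\theta$ is the TD fixed point. This is the sampling model of [2].

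### 4.3 Lower bounds

**Theorem 4 (Sharpness of Theorem 1).** *All datasets below satisfy (A1) and (A2′) and have $\mu>0$.*

*(a) Let $\delta\le1/16$ and $n\ge d+\log(1/\delta)$. For every estimator $\tilde\theta$ computed from $n$ uniformly sampled triples, there is a dataset with $\sigma\le2$ such that, with probability greater than $\delta$,*
$$|\tilde\theta-\hat\theta|_S^2\ge\frac{d+\log(1/\delta)}{3200\,(1-\beta)\,n}.$$

*(b) Let $\gamma\le1/2$ be a constant step size, and let $n=\lceil\log_2(1/\delta)\rceil$. There is a dataset with $d=1$, $\hat\theta=0$ and $\sigma=0$ such that, for $\theta_0=1$ and with probability greater than $\delta$,*
$$|\bar\theta_n-\hat\theta|_S^2\ge\tfrac38\,(2\delta)^{-\gamma\beta^2/4}.$$

*(c) Let $\gamma\le1/2$ be a constant step size. For every $d$ there is a dataset with $\sigma=1$ such that, for $\theta_0=\hat\theta$,*
$$\liminf_{n\to\infty}\ n\,\mathbb E|\bar\theta_n-\hat\theta|_S^2\ge\frac1{1-\beta}\Big(\frac{\gamma}{8(1-\beta)}\Big)^{d-1}.$$

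*Proof.* See Section 6.5.

**Remark 3 (Both step-size restrictions are needed).** By (b), for $\beta\ge1/2$ the bound (5) fails once $\gamma\log(1/\delta)$ exceeds an absolute constant. By (c), for $\gamma\ge16(1-\beta)$ the factor $d$ in the bound in expectation must grow to order $2^d$. Part (a) is a standard testing argument, and (b) is a TD instance of the heavy tails found in [11, 12]. Part (c) appears to be new.

### 4.4 Performance bound

Let $s_1,r_1,s_2,\dots,r_T,s_{T+1}$ be a sample path of a Markov reward process with $|r_i|\le R_{\max}$ and value function $V^\pi$. Put $V_{\max}=R_{\max}/(1-\beta)$, and form the pathwise dataset with $\phi_i=\phi(s_i)$. Let $\Phi$ be the matrix with rows $\phi_i^\top$, let $v=(V^\pi(s_i))_{i\le T}$, and write $|f|_T^2=T^{-1}\sum_if_i^2$.

**Theorem 5 (Performance bound).** *Assume (A1). Let $\theta_0=0$ and $p=4+\log(1/\delta)$, and let $\gamma$ equal the upper limit in (4). With probability at least $1-2\delta$ over the path and the sampling,*
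$$|v-\Phi\bar\theta_n|_T\le C\min_{\theta\in\mathbb R^d}\Bigg[\underbrace{\frac{|v-\Phi\theta|_T}{\sqrt{1-\beta}}}_{\text{approximation}}+\underbrace{\frac{V_{\max}}{1-\beta}\sqrt{\frac{d\log(1+n)+p}{T}}}_{\text{estimation}}+\underbrace{\frac{R_{\max}+|\theta|}{1-\beta}\sqrt{\frac{d+p}{n}}}_{\text{computation}}\Bigg].$$

*Proof.* See Section 6.6.

No assumption is made on the rank of $\Phi$, on stationarity, or on mixing.

## 5 Recent works: A comparison

- **Prashanth, Korda and Munos [1].** With $\kappa=2/\mu$ and $\gamma c\mu=2$, Theorem 3 gives (1) without projection, and with $\sigma\le R_{\max}+2H$ as the noise level. Under (A2′) it gives the sampling error
$$\sigma\sqrt{\frac{d+\log(1/\delta)}{(1-\beta)\,\mu\,n}},$$
which scales as $\mu^{-1/2}$ instead of $\mu^{-1}$. Theorem 1 removes $\mu$ altogether for the value function. The estimation error in the performance bound of [1] contains $\sqrt{d/\lambda_{\min}(\Sigma)}\ge d$, where Theorem 5 has $\sqrt{d\log(1+n)}$. In exchange, our step sizes depend on $\delta$ and our absolute constants are not computed.

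- **Kobeissi and Berthier [2].** Their main theorem is the bound (5) in expectation, for $\gamma<2(1-\beta)/(1+\beta)^2$. It has explicit constants and needs only conditional second moments of the noise. Through Markov's inequality it yields a factor $d/\delta$, where we obtain $d+\log(1/\delta)$. For larger steps they give an eigenvalue-dependent bound. Theorem 4(c) shows that no eigenvalue-free bound polynomial in $d$ exists for $16(1-\beta)\le\gamma\le1/2$.

- **Samsonov et al. [3] and Li et al. [5].** These are high-probability bounds for unprojected averaged TD(0). In [3] the universal step size has order $(1-\beta)/\log(n/\delta)$, and the leading term contains inverse powers of $\lambda_{\min}(\Sigma)$. In [5] the step size and the required number of iterations depend on $\lambda_{\min}(\Sigma)$. Theorem 1 has none of these dependences, and (4) allows steps of larger order.

- **Lee and Orabona [4].** They bound $|\bar\theta_n-\hat\theta|_S^2$ in high probability, for a weighted average, by the smaller of two terms. Up to logarithms, these have orders $n^{-1/2}$ and $((1-\beta)\lambda_{\min}(\Sigma)n)^{-1}$. Our eigenvalue-free rate is $n^{-1}$. Their result covers online updates along a Markov chain, while we treat Markov data only through uniform resampling.

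## 6 Convergence proofs

In Sections 6.1–6.4 we assume (A1) and (A2). We also fix $p\ge4$ and $q=p/2$, and assume that $0<\gamma_k\le\gamma$ and $\epsilon=\gamma(\kappa+\nu p)\le c_*\le1/16$. Write $A_k=\phi_{i_k}\psi_{i_k}^\top$, and let $\mathbb E_k$ denote expectation given $i_1,\dots,i_k$.

By linearity of (2), $\theta_k-\theta^\circ=x_k+y_k$, where
$$x_k=(I-\gamma_kA_k)x_{k-1}+\gamma_kh,\qquad x_0=\theta_0-\theta^\circ,$$
$$y_k=(I-\gamma_kA)y_{k-1}+\gamma_k\zeta_k,\qquad y_0=0.$$
The noise $\zeta_k=a_k+m_k$ is the sum of two martingale differences,
$$a_k=\xi_{i_k}\phi_{i_k}-h,\qquad m_k=(A-A_k)y_{k-1}.$$
Let $\Pi_{j:k}=\prod_{l=j}^k(I-\gamma_lA)$, with empty products equal to $I$. The factors commute, and
$$y_k=\sum_{j=1}^k\gamma_j\Pi_{j+1:k}\,\zeta_j. \tag{7}$$

Every linear function of the path $(y_k)$ thus has the form $\sum_jB_j\zeta_j$. The conditional covariance of such a sum is controlled by quadratic forms in the path, and these are squared norms of other sums of the same form. We exploit this to bound all such sums simultaneously.

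### 6.1 Three lemmas

The first lemma plays the role of the exponential stability estimate of [3].

**Lemma 1 (One step).** *Let $0<\alpha\le\gamma$ and $0\le\lambda\le1/\gamma$. Let $w,f$ be fixed vectors with $ff^\top\preceq t^2S_\lambda$. Let $M$ be $A$, $A^\top$ or the random matrix $A_k$, and put $w'=(I-\alpha M)w+\alpha f$. Then for all $s\ge0$,*
$$\big\|s+|w'|^2\big\|_q\le s+\big(1+\tfrac{\alpha\lambda}2\big)|w|^2-\alpha|w|_S^2+6\alpha t^2.$$
*If $f=0$, the right side can be replaced by $s+|w|^2-\frac32\alpha|w|_S^2$.*

*Proof.* Expanding the square gives $|w'|^2\le|w|^2+\Delta+s'$, where
$$\Delta=-2\alpha w^\top Mw+2\alpha^2|Mw|^2,\qquad s'=2\alpha|f^\top w|+2\alpha^2|f|^2.$$
We have $2|f^\top w|\le\frac12|w|_{S_\lambda}^2+2t^2$ and $\alpha|f|^2\le\alpha(2+\lambda)t^2\le2t^2$. Hence $s'\le\frac\alpha2|w|_{S_\lambda}^2+6\alpha t^2$. With $U=s+s'+|w|^2$, both claims therefore follow from
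$$\|U+\Delta\|_q\le U-\tfrac32\alpha|w|_S^2. \tag{8}$$
To prove (8), we may assume $w\ne0$. Note that $U+\Delta\ge0$.

By Jensen's inequality and (A1)–(A2), $|Aw|^2\le\nu|w|_S^2$ and $|A^\top w|^2\le4\kappa|w|_S^2$. For deterministic $M$ this gives $\Delta\le-(2-8\epsilon)\alpha|w|_S^2$, and (8) follows.

For $M=A_k$ we have $|\Delta|\le3\alpha|w||\psi_{i_k}^\top w|\le6\alpha U$, so $q|\Delta|/U\le1$. Also,
$$\mathbb E\Delta\le-(2-2\epsilon)\alpha|w|_S^2,\qquad \mathbb E\Delta^2\le9\alpha^2\nu U|w|_S^2.$$
Since $(1+z)^q\le e^{qz}\le1+qz+q^2z^2$ when $|qz|\le1$,
$$\mathbb E\Big(1+\frac\Delta U\Big)^q\le1-q(2-7\epsilon)\frac{\alpha|w|_S^2}{U}\le\Big(1-\frac{3\alpha|w|_S^2}{2U}\Big)^q.$$
The last step is Bernoulli's inequality. This proves (8). ∎

We record a consequence. Let $\lambda=1/(\gamma n)$ and $w_l=(I-\gamma M_l)w_{l-1}+\gamma f$, where $M_l$ is $A$, $A^\top$ or $A_l$. Put $t=|f|_{S_\lambda^{-1}}$ and $Z_l=|w_l|^2+\gamma\sum_{j<l}|w_j|_S^2$. Apply Lemma 1 conditionally on the past, with $s=\gamma\sum_{j<l}|w_j|_S^2$. This gives $\|Z_l\|_q\le(1+\frac1{2n})\|Z_{l-1}\|_q+6\gamma t^2$. Hence, for $l\le2n$,
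$$\Big\||w_l|^2+\gamma\sum_{j<l}|w_j|_S^2\Big\|_q\le e|w_0|^2+33\gamma n|f|_{S_\lambda^{-1}}^2. \tag{9}$$

From now on, $g$ is a standard Gaussian vector independent of the samples. For fixed $Q\succeq0$, the function $|Q^{1/2}g|$ is $\|Q\|^{1/2}$-Lipschitz and has mean at most $(\operatorname{tr}Q)^{1/2}$. Gaussian concentration therefore gives
$$\|g^\top Qg\|_q\le C[Q]_p. \tag{10}$$

**Lemma 2 (Vector martingales).** *Let $D_1,\dots,D_N$ be bounded martingale differences in $\mathbb R^\ell$, and let $V$ be a random matrix with $V\succeq\sum_j\mathbb E_{j-1}[D_jD_j^\top]$. Then*
$$\Big\|\sum_jD_j\Big\|_p^2\le C\big\|[V]_p\big\|_q+Cp^2\Big(\sum_j\mathbb E|D_j|^p\Big)^{1/q}.$$

*Proof.* For real martingale differences $X_j$ and $p\ge2$, the Rosenthal–Burkholder inequality [18, Theorem 4.1] states that
$$\Big\|\sum_jX_j\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum_j\mathbb E_{j-1}X_j^2\Big)^{1/2}\Big\|_p+Cp\,\big\|\max_j|X_j|\big\|_p.$$
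Apply it to $X_j=g^\top D_j$ for fixed $g$. Take $p$-th powers, bound the maximum by the sum, and integrate over $g$. With $c_p=\|g_1\|_p$, we obtain
$$c_p\Big\|\sum_jD_j\Big\|_p\le C\sqrt p\,\|g^\top Vg\|_q^{1/2}+Cp\,c_p\Big(\sum_j\mathbb E|D_j|^p\Big)^{1/p}.$$
Now use $c_p\ge\sqrt p/C$, and apply (10) conditionally on $V$. ∎

The next lemma reverses (10), even after truncation. The truncation is what allows the step-size condition to involve the sum $\kappa+\nu p$ rather than a product.

**Lemma 3 (Truncated Gaussian forms).** *Let $V=\sum_l\omega_lv_lv_l^\top$ be deterministic, with $\omega_l\ge0$. Put*
$$F(g)=\sum_l\omega_l\min\{(g^\top v_l)^2,\ p|v_l|^2\}.$$
*Then $[V]_p\le19\|F(g)\|_q$.*

*Proof.* Since $\mathbb P(|g_1|\ge1)\ge1/4$, we have $\operatorname{tr}V\le4\,\mathbb EF(g)$.

Let $u$ be a unit top eigenvector of $V$. For each $l$, symmetry gives $((g+\sqrt p\,u)^\top v_l)^2\ge p(u^\top v_l)^2$ with probability at least $1/2$. Also $p|v_l|^2\ge p(u^\top v_l)^2$. A change of measure and Hölder's inequality now give
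$$\tfrac p2\|V\|\le\mathbb EF(g+\sqrt p\,u)=\mathbb E\big[F(g)e^{\sqrt p\,u^\top g-p/2}\big]\le\|F(g)\|_q\,e^{q/(q-1)}\le e^2\|F(g)\|_q.$$
The claim follows because $4+2e^2<19$. ∎

### 6.2 A concentration bound for general step sizes

Fix $N\ge1$. For deterministic matrices $B=(B_1,\dots,B_N)$ in $\mathbb R^{\ell\times d}$, with $\ell$ arbitrary, define
$$Q=\sum_jB_j\Sigma B_j^\top,\qquad Q_\Gamma=\sum_jB_j\Gamma B_j^\top,\qquad \rho=\max_j\frac{\|B_j\|^2}{\gamma_j},\qquad \mathcal N(B)=[Q]_p+\kappa p\rho.$$

**Proposition 1.** *If the absolute constant $c_*$ is small enough, then for every $B$,*
$$\Big\|\sum_jB_j\zeta_j\Big\|_p^2\le C\big([Q_\Gamma]_p+\epsilon\sigma^2\mathcal N(B)\big).$$
*In particular, since $Q_\Gamma\preceq\sigma^2Q$, the left side is at most $C\sigma^2\mathcal N(B)$.*

*Proof.* If $\sigma=0$, then all $\zeta_j$ vanish. Otherwise, let $K$ be the least constant such that
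$$\Big\|\sum_jB_j\zeta_j\Big\|_p^2\le K\sigma^2\mathcal N(B)\qquad\text{for all }\ell\text{ and all }B. \tag{11}$$
It is finite, because $\zeta_1,\dots,\zeta_N$ are bounded and $\|B_j\|^2\le\mathcal N(B)$. We show that $K\le C+C\epsilon K$. All constants in Steps 1–4 use only $\epsilon\le1/16$.

**Step 1: (Linear forms in one iterate).** Fix $u\in\mathbb R^d$ and $k\le N$, and let $w_j=\Pi_{j+1:k}^\top u$. Then $w_{j-1}=(I-\gamma_jA^\top)w_j$. By Lemma 1, $|w_j|\le|u|$ and $\sum_{j\le k}\gamma_j|w_j|_S^2\le|u|^2$. Thus
$$\sum_{j\le k}\gamma_j^2\,\Pi_{j+1:k}\Sigma\,\Pi_{j+1:k}^\top\preceq\gamma\kappa I. \tag{12}$$
By (7), $u^\top y_k=\sum_{j\le k}\gamma_jw_j^\top\zeta_j$. These coefficients have $Q\le\gamma\kappa|u|^2$ and $\rho\le\gamma|u|^2$. So (11) gives
$$\|u^\top y_k\|_p^2\le3K\sigma^2p\gamma\kappa|u|^2. \tag{13}$$

**Step 2: (Quadratic forms in the path).** Let $W_1,\dots,W_N$ be deterministic matrices with $0\preceq W_k\preceq\tau\gamma_kS$. We claim that
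$$\Big\|\sum_ky_{k-1}^\top W_ky_{k-1}\Big\|_q\le K\sigma^2\gamma\kappa\Big(\sum_k\operatorname{tr}W_k+7p\tau\Big). \tag{14}$$
The left side equals $\|Y\|_p^2$, where $Y=(W_k^{1/2}y_{k-1})_{k\le N}\in\mathbb R^{Nd}$. By (7), $Y=\sum_j\tilde B_j\zeta_j$, where the $k$-th block of $\tilde B_j$ is $\gamma_jW_k^{1/2}\Pi_{j+1:k-1}$ for $k>j$ and zero otherwise. Let $\tilde Q$ and $\tilde\rho$ be the quantities associated with $\tilde B$.

First, (12) gives $\operatorname{tr}\tilde Q\le\gamma\kappa\sum_k\operatorname{tr}W_k$.

Second, Lemma 1 with $M=A$ and $f=0$ gives
$$|\tilde B_ju|^2\le\gamma_j^2\tau\sum_{k>j}\gamma_k|\Pi_{j+1:k-1}u|_S^2\le\gamma_j^2\tau|u|^2.$$
Hence $\tilde\rho\le\gamma\tau$.

Third, for $u=(u_k)\in\mathbb R^{Nd}$ we have $\tilde B_j^\top u=\gamma_jw_j$, where
$$w_N=0,\qquad w_{j-1}=(I-\gamma_jA^\top)w_j+W_j^{1/2}u_j.$$
Apply Lemma 1 with $\lambda=0$, $f=W_j^{1/2}u_j/\gamma_j$ and $t^2=\tau|u_j|^2/\gamma_j$. It yields
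$$|w_{j-1}|^2\le|w_j|^2-\gamma_j|w_j|_S^2+6\tau|u_j|^2.$$
Summing over $j$ gives $\sum_j\gamma_j|w_j|_S^2\le6\tau|u|^2$. Therefore $u^\top\tilde Qu=\sum_j\gamma_j^2|w_j|_\Sigma^2\le6\gamma\kappa\tau|u|^2$.

Inserting these three estimates into (11) proves (14).

**Step 3: (Conditional covariance of the multiplicative noise).** Fix $B$, and define
$$V=\sum_j\bar{\mathbb E}\big[(\psi^\top y_{j-1})^2B_j\phi\phi^\top B_j^\top\big],$$
where $\bar{\mathbb E}$ acts on $(\phi,\psi)$ only. A covariance is dominated by the corresponding second moment, so $V\succeq\sum_j\mathbb E_{j-1}[B_jm_jm_j^\top B_j^\top]$.

For this $V$, the function in Lemma 3 is $F(g)=\sum_jy_{j-1}^\top W_j(g)y_{j-1}$, with
$$W_j(g)=\bar{\mathbb E}\big[\min\{(g^\top B_j\phi)^2,\ p|B_j\phi|^2\}\,\psi\psi^\top\big].$$
For fixed $g$ these matrices are deterministic. The second and first entries of the minimum give, respectively,
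$$W_j(g)\preceq p\nu\rho\,\gamma_jS,\qquad \sum_j\operatorname{tr}W_j(g)\le4g^\top Qg.$$
Apply Lemma 3 for each realization of the samples. Then exchange the order of integration, apply (14) for each $g$, and use (10):
$$\begin{aligned}\big\|[V]_p\big\|_q&\le19K\sigma^2\gamma\kappa\,\big\|4g^\top Qg+7p^2\nu\rho\big\|_q\\&\le CK\sigma^2\big(\gamma\kappa[Q]_p+\gamma\nu p\cdot\kappa p\rho\big)\le CK\epsilon\sigma^2\mathcal N(B).\end{aligned} \tag{15}$$

**Step 4: (Increments).** A weighted geometric mean of $es$ and $e^{1-q}t$ is at most their sum. Hence, for $s,t\ge0$,
$$(s^{q-1}t)^{1/q}\le es+e^{1-q}t. \tag{16}$$
Since $i_j$ is independent of $y_{j-1}$ and $|\psi|\le2$, inequality (13) gives
$$\mathbb E|B_jm_j|^p\le2^p\,\mathbb E|B_jA_jy_{j-1}|^p\le(48K\sigma^2p\gamma\kappa)^q\,\bar{\mathbb E}|B_j\phi|^p.$$
Also, $\sum_j\bar{\mathbb E}|B_j\phi|^p\le(\gamma\rho)^{q-1}\operatorname{tr}Q$. Using (16), $\gamma p\le\epsilon$ and $p^3e^{-q}\le C$, we get
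$$p^2\Big(\sum_j\mathbb E|B_jm_j|^p\Big)^{1/q}\le48K\sigma^2p^3\gamma\kappa\big(e\gamma\rho+e^{1-q}\operatorname{tr}Q\big)\le CK\epsilon\sigma^2\mathcal N(B). \tag{17}$$

For the additive noise, $\sum_j\mathbb E|B_ja_j|^p\le2^p(\sigma^2\gamma\rho)^{q-1}\operatorname{tr}Q_\Gamma$. In the same way,
$$p^2\Big(\sum_j\mathbb E|B_ja_j|^p\Big)^{1/q}\le C\big(\operatorname{tr}Q_\Gamma+\epsilon\sigma^2\mathcal N(B)\big). \tag{18}$$

**Step 5: (Solving for $K$).** Apply Lemma 2 to $(B_jm_j)$, using (15) and (17). Apply it also to $(B_ja_j)$, using $V=Q_\Gamma$ and (18). The triangle inequality gives
$$\Big\|\sum_jB_j\zeta_j\Big\|_p^2\le C_0\big([Q_\Gamma]_p+(1+K)\epsilon\sigma^2\mathcal N(B)\big) \tag{19}$$
for an absolute constant $C_0$. Since $[Q_\Gamma]_p\le\sigma^2\mathcal N(B)$ and $K$ is minimal, $K\le C_0+C_0\epsilon(1+K)$.

Set $c_*=\min\{1/16,\ 1/(2C_0)\}$. Then $K\le2C_0+1$, and (19) proves the proposition. ∎

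### 6.3 Proofs of Theorems 1 and 2

**Step 1: (Initial error).** Put $t=|h|_{S_\lambda^{-1}}$. Lemma 1, applied conditionally with $s=0$, gives
$$\|x_k\|_p^2\le\big(1+\tfrac1{2n}-\gamma\mu\big)\|x_{k-1}\|_p^2+6\gamma t^2.$$
As $n_0\le n$, it follows that $\|x_{n_0}\|_p^2\le C(e^{-\gamma\mu n_0}|x_0|^2+\gamma nt^2)$. Now use convexity of $|\cdot|_S^2$, and apply (9) conditionally from time $n_0$:
$$\Big\|\frac1n\sum_{k=n_0}^{n_0+n-1}S^{1/2}x_k\Big\|_p^2\le\Big\|\frac1n\sum_{k=n_0}^{n_0+n-1}|x_k|_S^2\Big\|_q\le C\Big(e^{-\gamma\mu n_0}\frac{|x_0|^2}{\gamma n}+t^2\Big). \tag{20}$$

**Step 2: (Sampling error).** Let $G_l=\gamma\sum_{j=0}^{l-1}(I-\gamma A)^j$. For $N\le2n$, equation (7) gives
$$S_\lambda^{1/2}\sum_{k<N}y_k=\sum_{j=1}^NB_j\zeta_j,\qquad B_j=S_\lambda^{1/2}G_{N-j}.$$
The sequences $G_lf$ and $G_l^\top f$ satisfy the recursion in (9) with $w_0=0$. For either one, (9) gives
$$|w_l|^2\le33\gamma n|f|_{S_\lambda^{-1}}^2,\qquad \sum_{l<2n}|w_l|_{S_\lambda}^2\le99n|f|_{S_\lambda^{-1}}^2.$$
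Take $f=S_\lambda^{1/2}u$ and write $H_l=S_\lambda^{1/2}G_lS_\lambda^{1/2}$. We obtain
$$\rho\le33n,\qquad \sum_{l<2n}H_l^\top H_l\preceq99nI,\qquad \sum_{l<2n}H_lH_l^\top\preceq99nI.$$
Since $Q_\Gamma=\sum_{l<N}H_l\Gamma_\lambda H_l^\top$, the last two inequalities bound its trace and its norm, respectively. Thus $[Q_\Gamma]_p\le99n[\Gamma_\lambda]_p$. The same argument with $\Sigma$ in place of $\Gamma$ gives $[Q]_p\le99n(d_\lambda+\kappa p)$. By Proposition 1,
$$\Big\|S^{1/2}\sum_{k<N}y_k\Big\|_p^2\le Cn\big([\Gamma_\lambda]_p+\epsilon\sigma^2(d_\lambda+\kappa p)\big).$$
Apply this with $N=n_0+n$ and with $N=n_0$, and take the difference of the two sums. Together with (20), this proves Theorem 2.

**Step 3: (Specialization).** By (3) and (4), $\epsilon\le c_*$. Take $\theta^\circ=\hat\theta$ and $n_0=0$ in Theorem 2, so that $h=0$. Then (6) and Markov's inequality give (5). The choice $p=4$ gives the bound in expectation. This proves Theorem 1. ∎

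### 6.4 Proof of Theorem 3

Here $h=0$, so Lemma 1 gives
$$\|x_n\|_p^2\le|x_0|^2\prod_{j=1}^n(1-\gamma_j\mu)\le|x_0|^2\Big(\frac{c+1}{c+n+1}\Big)^{\gamma c\mu}.$$

By (7), $y_n=\sum_jB_j\zeta_j$ with $B_j=\gamma_j\Pi_{j+1:n}$. Let $w_j$ be either $\Pi_{j+1:n}u$ or $\Pi_{j+1:n}^\top u$. Lemma 1 gives
$$|w_{j-1}|^2\le(1-\gamma_j\mu)|w_j|^2-\tfrac12\gamma_j|w_j|_S^2.$$
With $\gamma_0=\gamma$, we have $\gamma_j^{-1}-\gamma_{j-1}^{-1}=(\gamma c)^{-1}\le\mu$. Equivalently, $\gamma_{j-1}(1-\gamma_j\mu)\le\gamma_j$. Therefore
$$\gamma_{j-1}|w_{j-1}|^2\le\gamma_j|w_j|^2-\tfrac12\gamma_j^2|w_j|_S^2.$$
It follows that $\gamma_j|w_j|^2\le\gamma_n|u|^2$ and $\sum_j\gamma_j^2|w_j|_S^2\le2\gamma_n|u|^2$.

The transposed case gives $\rho\le\gamma_n$ and $Q\preceq2\kappa\gamma_nI$. The other case, with $u=\phi_i$ and averaged over $i$, gives $\operatorname{tr}Q\le2\gamma_n/\mu$. Hence $\mathcal N(B)\le3\gamma_n(\min\{\kappa d,1/\mu\}+\kappa p)$, and Proposition 1 completes the proof. ∎

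### 6.5 Proof of Theorem 4

Let $u_1,\dots,u_d$ be the standard basis and put $u_0=0$. A distribution on finitely many triples with rational weights is realized as a dataset by repeating triples.

**Part (a).** Put $L=\log(1/\delta)$, and choose a rational $t>0$ with
$$\frac{d+L}{400n}\le t^2\le\frac{d+L}{200n}.$$
For $\omega\in\{\pm1\}^d$, let $\phi=\phi'=u_j$ with $j$ uniform, and let $r\in\{\pm1\}$ have conditional mean $t\omega_j$. Then $S=(1-\beta)I/d$, $\hat\theta=t\omega/(1-\beta)$ and $\sigma\le2$.

The Kullback–Leibler divergence between any two of the $n$-sample laws is at most $nt\log\frac{1+t}{1-t}\le4nt^2$. If two sign vectors differ in at least $d/8$ coordinates, their solutions have squared $S$-distance at least $t^2/(2(1-\beta))$. An estimator with squared error below $t^2/(8(1-\beta))$ therefore identifies $\omega$ within any family that is separated in this way. It suffices to find such a family on which every test has worst-case error probability greater than $\delta$. We use the standard bounds of [20, Chapter 2].

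- If $d\le8L$, take $\omega=\pm(1,\dots,1)$. The divergence is at most $L/4$. By the Bretagnolle–Huber inequality, the error probability is at least $\frac14e^{-L/4}>\delta$.
- If $d>8L$, then $d\ge23$. The Varshamov–Gilbert lemma gives a separated family of size at least $2^{d/8}$. By Fano's inequality, the error probability is at least $1-\frac{4nt^2+\log2}{(d/8)\log2}>\frac13>\delta$.

**Part (b).** Take the pathwise dataset with $T=2$, $\phi_1=\beta/2$, $\phi_2=1$ and zero rewards. Then $\phi_1\psi_1=-\beta^2/4$ and $\phi_2\psi_2=1$, so $S\ge3/8$.

With probability $2^{-(n-1)}>\delta$, the first $n-1$ indices all equal $1$. On this event, $\theta_k=(1+\gamma\beta^2/4)^k$ for $k<n$. The AM–GM inequality and the bound $1+z\ge2^z$ on $[0,1]$ give
$$\bar\theta_n^2\ge(1+\gamma\beta^2/4)^{n-1}\ge2^{(n-1)\gamma\beta^2/4}\ge(2\delta)^{-\gamma\beta^2/4}.$$

**Part (c).** We arrange for the fluctuations of each coordinate to drive the next coordinate, which is updated more rarely. Choose positive rational weights $\pi_1,\dots,\pi_d$ with sum $1$ and $\pi_{j+1}\le(1-\beta)\pi_j/2$. Put $\pi_{d+1}=0$. Draw $j$ with probability $\pi_j$, draw independent uniform signs $s$ and $r$, and set
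$$\phi=\frac{u_j+su_{j-1}}{\sqrt2},\qquad \phi'=\frac{u_j-su_{j-1}}{\sqrt2}.$$
Then $\Sigma'=\Sigma$, $\hat\theta=0$ and $\sigma=1$. Moreover, $A=S=\operatorname{diag}(\alpha_j)$, where
$$\alpha_j=\tfrac12\big[(1-\beta)\pi_j+(1+\beta)\pi_{j+1}\big]\le(1-\beta)\pi_j.$$

Write $\theta_{k+1}=\theta_k+\gamma f_{k+1}$ and $v_{j,k}=\mathbb E(u_j^\top\theta_k)^2$. Keeping only the triples of type $j$ and averaging over $s$ and $r$, we get
$$\mathbb E(u_j^\top f_{k+1})^2\ge\frac{\pi_j}2\Big(1+\frac{v_{j-1,k}}2+\frac{(1-\beta)^2v_{j,k}}2\Big). \tag{21}$$
Since $\mathbb E_kf_{k+1}=-A\theta_k$, it follows that
$$v_{j,k+1}\ge(1-2\gamma\alpha_j)v_{j,k}+\frac{\gamma^2\pi_j}2\Big(1+\frac{v_{j-1,k}}2\Big).$$
Put $\Lambda=\gamma/(8(1-\beta))$ and $v_j=\liminf_kv_{j,k}$. As $0<2\gamma\alpha_j\le1$, the recursion implies $v_j\ge2\Lambda(1+v_{j-1}/2)$. Since $v_0=0$, induction gives $1+v_j/2\ge\Lambda^j$.

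Here $\theta_k=y_k$ and $\zeta_{k+1}=f_{k+1}+A\theta_k$. By (21) and $\alpha_d=(1-\beta)\pi_d/2$,
$$\mathbb E(u_d^\top\zeta_{k+1})^2=\mathbb E(u_d^\top f_{k+1})^2-\alpha_d^2v_{d,k}\ge\frac{\pi_d}2\Big(1+\frac{v_{d-1,k}}2\Big).$$
Finally, (7) gives
$$n\,u_d^\top\bar\theta_n=\alpha_d^{-1}\sum_{k=1}^n\big(1-(1-\gamma\alpha_d)^{n-k}\big)u_d^\top\zeta_k.$$
The summands are orthogonal, and $|\bar\theta_n|_S^2\ge\alpha_d(u_d^\top\bar\theta_n)^2$. Hence
$$\liminf_n\ n\,\mathbb E|\bar\theta_n|_S^2\ge\frac{\pi_d}{2\alpha_d}\Lambda^{d-1}=\frac{\Lambda^{d-1}}{1-\beta}.\qquad∎$$

### 6.6 Proof of Theorem 5

**Step 1: (Conditioning on the path).** Let $\theta^\circ$ attain the minimum in the statement. It depends only on the path, and $\sigma\le R_{\max}+2|\theta^\circ|$. Apply Theorem 2 conditionally on the path, using (3), (6) and $1/\gamma\le Cp/(1-\beta)$. With probability at least $1-\delta$,
$$|\bar\theta_n-\theta^\circ|_S\le C|h|_{S_\lambda^{-1}}+C(R_{\max}+|\theta^\circ|)\sqrt{\frac{d+p}{(1-\beta)n}}. \tag{22}$$

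**Step 2: (Bounding the residual).** Let $P$ be the shift on $\mathbb R^T$, given by $(Pf)_i=f_{i+1}$ for $i<T$ and $(Pf)_T=0$. Then $\|P\|\le1$ and $A=T^{-1}\Phi^\top(I-\beta P)\Phi$. Put $\eta_i=r_i+\beta V^\pi(s_{i+1})-V^\pi(s_i)$. Substituting into the definition of $h$ gives $h=h_1+h_2+h_3$, where
$$h_1=\frac1T\Phi^\top(I-\beta P)(v-\Phi\theta^\circ),\qquad h_2=\frac1T\sum_i\eta_i\phi_i,\qquad h_3=-\frac\beta TV^\pi(s_{T+1})\phi_T.$$

For every $f\in\mathbb R^T$, we have $|(I-\beta P^\top)f|^2\le2f^\top(I-\beta P)f$. Taking $f=\Phi w$ gives $|w^\top h_1|\le\sqrt2\,|w|_S\,|v-\Phi\theta^\circ|_T$. Hence
$$|h_1|_{S_\lambda^{-1}}\le\sqrt2\,|v-\Phi\theta^\circ|_T.$$

By the Bellman equation and Hoeffding's lemma, $\eta_i$ is centered and $V_{\max}$-sub-Gaussian given the path up to $s_i$. For such noise and any fixed $a>0$, the self-normalized inequality [19, Theorem 1] states that, with probability at least $1-\delta$,
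$$\Big|\sum_i\eta_i\phi_i\Big|^2_{(T\Sigma+aI)^{-1}}\le V_{\max}^2\big(\log\det(I+T\Sigma/a)+2\log(1/\delta)\big).$$
Take $a=T/n$. Since $S_\lambda\succeq(1-\beta)(\Sigma+I/n)$ and $\phi_T\phi_T^\top\preceq T\Sigma$, we obtain
$$|h_2|_{S_\lambda^{-1}}^2\le\frac{V_{\max}^2\,(d\log(1+n)+2p)}{(1-\beta)T},\qquad |h_3|_{S_\lambda^{-1}}^2\le\frac{V_{\max}^2}{(1-\beta)T}.$$

**Step 3: (Combining the bounds).** Insert the three estimates into (22), and use
$$|v-\Phi\bar\theta_n|_T\le|v-\Phi\theta^\circ|_T+(1-\beta)^{-1/2}|\bar\theta_n-\theta^\circ|_S.$$
A union bound over the two events finishes the proof. ∎

## 7 Extension to least squares regression

For $\beta=0$, recursion (2) is SGD for least squares with inputs $\phi_i$ and responses $r_i$. In this case $S=\Sigma$, (A2) holds with $\kappa=\nu=1$, and $|\theta-\hat\theta|_\Sigma^2$ is the excess squared loss. Theorem 2 and (6) give the following.

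**Corollary 1 (Error bound for averaged SGD).** *Let $\beta=0$ and $|\phi_i|\le1$. Let $\hat\theta$ be a least squares solution whose residuals are bounded by $\sigma$. If $\gamma\le c_*/(5+\log(1/\delta))$, then for every $n\ge1$, with probability at least $1-\delta$,*
$$|\bar\theta_n-\hat\theta|_\Sigma^2\le C\left[\frac{|\theta_0-\hat\theta|^2}{\gamma n}+\frac{\sigma^2}{n}\Big(\operatorname{tr}\Big[\Sigma\big(\Sigma+\tfrac1{\gamma n}I\big)^{-1}\Big]+\log\frac e\delta\Big)\right].$$

The trace is at most $d$. The higher-moment bound of Bach and Moulines [14, Theorem 2] allows unbounded noise, but it yields the product $d\log(1/\delta)$. Its step size and initial error also depend on the kurtosis of the inputs, which can be arbitrarily large for bounded inputs. Corollary 1 removes both the product and the kurtosis.

## 8 Conclusions and future work

With bounded features and rewards, averaged TD(0) attains the minimax sampling error at confidence $1-\delta$ without projection and without any condition on the spectrum of the features. The largest constant step size for which Theorem 1 holds has order $\min\{1-\beta,\ 1/\log(1/\delta)\}$ when $\beta\ge1/2$.

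We have not tried to optimize the absolute constants. It would be useful to replace the uniform bound $\sigma$ by conditional moment assumptions. It also remains open whether an eigenvalue-free $O(1/n)$ concentration bound holds for online updates along a Markov chain, without resampling or discarding data.
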